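# RANK-DEPENDENT JACOBI CONDITIONS FOR INTERMEDIATE LOCAL MINIMA OF SMOOTH UNBOUNDED DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermediate local minimum of rank $p$ is a local minimum in $W^{1,p}$. The rank is immaterial when velocities are bounded, and we ask what distinguishes the ranks when they are not. We consider Bolza problems for smoothly parametrized nonconvex inclusions under a sub-Lipschitzian growth condition. The reference extremal is normal, has an interior control, satisfies the strengthened Legendre condition, and satisfies the Weierstrass condition strictly at the two end times. For each $p\in[1,\infty)$ we prove that the best constant of quadratic growth of the cost, measured in $W^{1,1}$ over $W^{1,p}$-neighborhoods, is the value of an accessory problem with jumps. The permitted jumps depend on $p$. This yields no-gap second-order conditions for every rank. For globally subanalytic data these conditions change only at finitely many rational ranks, whereas for $C^\infty$ data the conjugate time can be any positive nondecreasing function of the rank. We also find the optimal rank guaranteed by higher-order growth at a weak minimum together with a power lower bound on the excess function.

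**Key words.** intermediate local minimum, unbounded differential inclusions, second-order conditions, conjugate points, Weierstrass excess function

**Mathematics Subject Classification.** 49K21, 49K15, 49K05

## 1. Introduction

We study the problem (P) of minimizing

$$(1.1)\qquad J[x,u]:=\varphi_0(x(a),x(b))+\int_a^b f(x(t),u(t),t)\,dt$$

over *processes* $(x,u)$, where $x:[a,b]\to\mathbf R^n$ is absolutely continuous, $u$ is measurable, and

$$(1.2)\qquad \dot x(t)=g(x(t),u(t),t),\quad u(t)\in U\quad\text{a.e. }t\in[a,b].$$

A process is *feasible* if

$$(1.3)\qquad \varphi_i(x(a),x(b))\le0\ \ (1\le i\le q),\qquad \varphi_i(x(a),x(b))=0\ \ (q<i\le q+r).$$

Thus $x$ solves the inclusion $\dot x\in F(x,t):=g(x,U,t)$, whose values may be unbounded and nonconvex. The case $g=u$, $U=\mathbf R^n$ is the classical calculus of variations.

Put $\|y\|_p:=|y(a)|+\|\dot y\|_{L^p}$. Following Mordukhovich [14, Definition 2.1], we call a feasible process $(\bar x,\bar u)$ an *intermediate local minimum* (i.l.m.) of *rank* $p\in[1,\infty)$ if it is optimal among the feasible processes with $\|x-\bar x\|_p$ small. An i.l.m. of one rank is an i.l.m. of every larger rank. The conditions in [14] are derived for bounded velocities, in which case all ranks coincide. Later work extended the Euler–Lagrange and Weierstrass conditions to unbounded nonconvex inclusions [5, 9, 16] and separated intermediate from strong minima [15].

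This leaves a natural question: *when $F$ is unbounded, which optimality condition tells one rank from another?*

The maximum principle does not, since it is derived from bounded variations and holds for all ranks. The established second-order theories lie on either side of the question. Those of Milyutin and Osmolovskii for Pontryagin and bounded strong minima [13] keep the competing controls bounded. Sufficient conditions for a strong minimum assume enough to cover all ranks at once, for instance the Weierstrass inequality in a whole neighborhood of the extremal [8] or coercivity at infinity [7]. Thresholds in $p$ are known for controllability [3], but we know of no Jacobi-type condition that depends on $p$.

Our answer concerns the *growth modulus*

$$(1.4)\qquad \kappa_p:=\liminf\frac{J[x,u]-J[\bar x,\bar u]}{\|x-\bar x\|_1^2},$$

where the lower limit is over feasible processes with $x\ne\bar x$ and $\|x-\bar x\|_p\to0$. The inequality $\kappa_p\ge0$ is necessary, and $\kappa_p>0$ is sufficient, for an i.l.m. of rank $p$.

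We work under hypotheses (H1)–(H5) of Section 2. They require smooth data of sub-Lipschitzian growth, a normal extremal with an interior control, the strengthened Legendre condition, and strictness of the Weierstrass inequality at $t=a,b$. Nonsmooth data and abnormal extremals are not treated. The results are as follows.

1. We compute $\kappa_p$ exactly (Theorem 4.1). It is the value of an accessory problem whose arcs may jump. Roughly speaking, a jump is permitted in the direction of velocities $v$ along which the Weierstrass excess is $o(|v|^{2-p})$.

2. For globally subanalytic data, $\kappa_p$ is a step function with finitely many breakpoints, all rational (Theorem 5.2). For smooth scalar autonomous integrands, the conjugate time is an arbitrary positive nondecreasing function of $p$ (Theorem 5.3).

3. Suppose that a weak minimum has growth of order $\nu\ge2$, and that away from the reference velocity the excess is at least $c|v-\dot{\bar x}|^{2-\gamma}$, where $\gamma\ge1$. Then it is an i.l.m. of rank $1+(\nu-1)(\gamma-1)$, and this number cannot be lowered (Theorem 6.1).

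A connection between intermediate minima and the Lavrentiev phenomenon is suggested in [14]. The effect found here has a different source: all the better competitors that we construct are Lipschitz arcs.

Several ingredients have precedents. The use of normalized sequences of competitors is due to Hestenes [8], and their splitting into a small part and a needle part appears in [7, 13]. Quadratic forms with jumps occur for broken and bang-bang extremals [1, 13] and in impulsive control [2]. Measures serve as critical directions in [4]. Ioffe [10] obtained a second-order necessary condition for a strong minimum that uses further maximizers of the Hamiltonian. What is new here is the rule by which the rank selects the jumps, and the proof that this rule is exact.

Section 2 introduces the accessory problem, Section 3 contains the basic estimates, and Section 4 proves the formula for $\kappa_p$. Section 5 studies its dependence on $p$, and Section 6 deals with degenerate minima. The letters $c$ and $C$ denote positive constants that may change from line to line.

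## 2. Variations of a Given Rank

Fix a feasible process $(\bar x,\bar u)$ and discard the inactive inequalities. Then $\varphi:=(\varphi_1,\dots,\varphi_{q+r})$ vanishes at $(\bar x(a),\bar x(b))$. Derivatives of endpoint functions are always taken at this point. Put

$$w(t,u):=g(\bar x(t),u,t)-\dot{\bar x}(t).$$

**(H1)** The set $U\subset\mathbf R^d$ is closed, and $f,g,\varphi_i$ are of class $C^2$. On each ball of the $(x,t)$-space there is $C$ such that, for all $u\in U$,

$$|Dg|+|D^2g|\le C(1+|g|),\qquad |Df|+|D^2f|\le C(1+|f|+|g|),$$

where $D$ denotes differentiation in $(x,t)$.

**(H2)** The control $\bar u$ is of class $C^1$ with values in $\operatorname{int}U$, and $|w(t,u)|\ge c|u-\bar u(t)|$ on $[a,b]\times U$.

Hypothesis (H1) is a second-order form of the sub-Lipschitzian and Tonelli–Morrey conditions used for unbounded problems [5, 11]. It involves neither convexity nor coercivity. Next we assume the maximum principle.

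**(H3)** There are an arc $\psi$ and $\lambda\in\mathbf R^{q+r}$ with $\lambda_1,\dots,\lambda_q\ge0$ such that, for $H(x,u,t):=\langle\psi(t),g(x,u,t)\rangle-f(x,u,t)$ and $l:=\varphi_0+\langle\lambda,\varphi\rangle$,

$$-\dot\psi(t)=H_x(\bar x(t),\bar u(t),t),\qquad(\psi(a),-\psi(b))=\nabla l,$$

$$E(t,u):=H(\bar x(t),\bar u(t),t)-H(\bar x(t),u,t)\ge0\quad\text{on }[a,b]\times U.$$

Along with the excess $E$ we use

$$\omega(t,u):=H_x(\bar x(t),\bar u(t),t)-H_x(\bar x(t),u,t).$$

Let $A:=g_x$, $B:=g_u$, $P:=-H_{xx}$, $Q:=-H_{xu}$, and $R:=-H_{uu}$, all evaluated along the reference process. The linearized system is

$$(2.1)\qquad\dot\xi=A\xi+B\eta,\quad\xi(a)=\xi_a,\qquad(\xi_a,\eta)\in\mathbf R^n\times L^2.$$

**(H4)** The matrix $R(t)$ is positive definite for all $t$. For $t\in\{a,b\}$ one has $E(t,u)>0$ whenever $u\in U\setminus\{\bar u(t)\}$.

**(H5)** The map $(\xi_a,\eta)\mapsto\nabla\varphi\,(\xi_a,\xi(b))$ defined by (2.1) is onto $\mathbf R^{q+r}$.

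Since $L^\infty$ is dense in $L^2$, this map has a linear right inverse

$$(2.2)\qquad\theta\mapsto(\xi_a^\theta,\eta^\theta)\in\mathbf R^n\times L^\infty .$$

By (H2)–(H4) we can fix $\delta>0$ such that

$$(2.3)\qquad|w|\le\delta\quad\Longrightarrow\quad E\ge c|u-\bar u(t)|^2\ \text{ and }\ |w|\le C|u-\bar u(t)|.$$

Call a pair $(t,u)\in[a,b]\times U$ *remote* if $|w(t,u)|>\delta$. For a remote pair put

$$z(t,u):=\Big(t,\ \frac{w}{|w|},\ \frac{\omega}{|w|}\Big).$$

**2.1. DEFINITION.** A finite list $z_j=(t_j,e_j,\pi_j)$, $j=1,\dots,N$, is a *chain of rank $p$* if there are remote pairs $(t_{jk},u_{jk})$ with $t_{1k}\le\dots\le t_{Nk}$ such that, as $k\to\infty$, one has $z(t_{jk},u_{jk})\to z_j$ and

$$(2.4)\qquad\max_j\frac{E(t_{jk},u_{jk})}{|w(t_{jk},u_{jk})|}\cdot\max_j|w(t_{jk},u_{jk})|^{p-1}\to0 .$$

The empty list is a chain of every rank.

By (2.3) this notion does not depend on $\delta$. To interpret (2.4), consider a displacement of size $s$ made with the control value $u$. It costs $sE/|w|$, which should be $o(s^2)$. It also adds $s|w|^{p-1}$ to $\int|\dot x-\dot{\bar x}|^p$, and this should be $o(1)$. Condition (2.4) says that one scale $s$ meets both demands for the whole list.

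**2.2. DEFINITION.** A *variation $v$ of rank $p$* consists of a pair $(\xi_a,\eta)\in\mathbf R^n\times L^2$, a chain $(z_j)$ of rank $p$, and numbers $m_j\ge0$. Let $\xi^0$ solve (2.1), let $\Phi$ be the transition matrix of $A$, and put

$$(2.5)\qquad\begin{aligned}\xi(t)&:=\xi^0(t)+\sum_{t_j\le t}m_j\Phi(t,t_j)e_j,\\ \hat\xi_j&:=\xi^0(t_j)+\sum_{i<j}m_i\Phi(t_j,t_i)e_i+\tfrac12m_je_j.\end{aligned}$$

The variation is *critical* if $\nabla\varphi\,(\xi_a,\xi(b))$ lies in the cone

$$K:=\{\theta\mid\theta_i\le0,\ \lambda_i\theta_i=0\text{ for }i\le q;\ \ \theta_i=0\text{ for }i>q\}.$$

So $\xi$ starts from $\xi_a$ and makes the jumps $m_je_j$ in the listed order, and $\hat\xi_j$ is the midpoint of the $j$th jump. Several jumps may occur at one instant, including $a$ and $b$. The classical second variation is

$$I(\xi_a,\xi,\eta):=\tfrac12\nabla^2l\,(\xi_a,\xi(b))^2+\int_a^b\big[\tfrac12\langle P\xi,\xi\rangle+\langle Q\eta,\xi\rangle+\tfrac12\langle R\eta,\eta\rangle\big]dt .$$

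We define the *accessory functional* and the *size* of $v$ by

$$(2.6)\qquad J_2[v]:=I(\xi_a,\xi,\eta)+\sum_jm_j\langle\pi_j,\hat\xi_j\rangle,\qquad\|v\|:=|\xi_a|+\int_a^b|A\xi+B\eta|\,dt+\sum_jm_j .$$

They are positively homogeneous in $(\xi_a,\eta,m)$, of degrees two and one respectively.

## 3. Expansion of the Cost

Hypotheses (H1)–(H5) are in force from now on. Put

$$G(t,y,u):=H(\bar x,\bar u,t)-H(\bar x+y,u,t)+\langle H_x(\bar x,\bar u,t),y\rangle .$$

In the following lemma, $w$, $\omega$, and $E$ without arguments are evaluated at $(t,u)\in[a,b]\times U$.

**3.1. LEMMA.** *For $|y|\le1$ one has*

$$(3.1)\qquad|\omega|\le C(|w|+E),\qquad G\ge E-C|y|(|y|+|w|+E),$$

$$(3.2)\qquad|g(\bar x+y,u,t)-\dot{\bar x}-w-Ay|\le C|y|(|y|+|w|).$$

*For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $y$ and all $(t,u)$,*

$$(3.3)\qquad\big|G-E-\langle\omega,y\rangle-\tfrac12\langle Py,y\rangle\big|\le|y|^2\big(\varepsilon+C_\varepsilon(|w|+E)\big).$$

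*Moreover, for $t'\in[a,b]$,*

$$(3.4)\qquad|(w,\omega,E)(t',u)-(w,\omega,E)(t,u)|\le C|t'-t|(1+|w|+E),$$

$$(3.5)\qquad E(t',u)\le2E+C|t'-t|^2(1+|w|+E)\quad\text{if }\ 2t-t'\in[a,b].$$

*Proof.* Take a ball containing all the points $(\bar x(t)+y,t)$. By (H1), the logarithms of $1+|g|$ and $1+|f|+|g|$ are Lipschitz in $(x,t)$ on this ball, uniformly in $u$. Also $E=f(\bar x,u,t)-f(\bar x,\bar u,t)-\langle\psi,w\rangle$. Hence, throughout the ball, the derivatives of $g$ in (H1) are bounded by $C(1+|w|)$, and those of $f$ are bounded by $C(1+|w|+E)$.

Now apply Taylor's formula in $y$. If $|u-\bar u(t)|$ is below a small fixed number, which depends on $\varepsilon$ in the case of (3.3), then (3.1)–(3.3) follow from smoothness and (H2). Otherwise $|w|$ is bounded away from zero, and they follow from the derivative bounds.

The arcs $\bar x$ and $\psi$ are of class $C^2$. So is $t\mapsto H(\bar x(t),\bar u(t),t)$, because $H_u=0$ along the reference process and the derivative therefore equals $\langle\psi,g_t\rangle-f_t$. Consequently $w_t,\omega_t,E_t,E_{tt}$ at any $(t',u)$ are bounded by $C(1+|w|+E)$. This gives (3.4) and

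$$E(t',u)+E(2t-t',u)\le2E+C|t'-t|^2(1+|w|+E).$$

The second term on the left is nonnegative, which proves (3.5). $\square$

For a process $(x,u)$, write $y:=x-\bar x$, evaluate $w,\omega,E$ at $(t,u(t))$, and set

$$L[x,u]:=J[x,u]-J[\bar x,\bar u]+\langle\lambda,\varphi(x(a),x(b))\rangle .$$

Substituting $f=\langle\psi,\dot x\rangle-H$ and integrating by parts, we get

$$(3.6)\qquad L[x,u]=l(x(a),x(b))-l(\bar x(a),\bar x(b))-\nabla l\,(y(a),y(b))+\int_a^bG(t,y,u)\,dt.$$

**3.2. LEMMA.** *If $\|y\|_1$ is sufficiently small, then $J[x,u]$ is well defined in $(-\infty,\infty]$ and*

$$(3.7)\qquad|w|\le2|\dot y|+C|y|,\qquad|\dot y|\le2|w|+C|y|,\qquad\|\dot y-Ay-w\|_{L^1}\le C\|y\|_1^2,$$

$$(3.8)\qquad L[x,u]\ge\tfrac12\int_a^bE\,dt-C\|y\|_1^2 .$$

*Along any sequence of processes with $\|y\|_1=O(s)$ and $\int E\,dt=O(s^2)$, where $s\to0$,*

$$(3.9)\qquad L[x,u]=\tfrac12\nabla^2l\,(y(a),y(b))^2+\int_a^b\big[E+\langle\omega,y\rangle+\tfrac12\langle Py,y\rangle\big]dt+o(s^2).$$

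*Proof.* Since $\max|y|\le\|y\|_1$, the first two inequalities in (3.7) follow from (3.2). They give $\int|w|\le C\|y\|_1$, and hence the third. By (3.1), $G\ge E/2-C|y|(|y|+|w|)$. So the negative part of the integrand is integrable, and (3.6) yields (3.8). Finally, (3.9) follows from (3.3) and (3.6). $\square$

## 4. The Jacobi Condition of Rank $p$

**4.1. THEOREM.** *Under* (H1)–(H5), *for every $p\in[1,\infty)$,*

$$(4.1)\qquad\kappa_p=\inf\{J_2[v]\mid v\text{ is a critical variation of rank }p,\ \|v\|=1\}.$$

*Proof.* We first realize variations by feasible processes, and then extract variations from feasible processes. The index $k$ is often omitted.

*Step 1: placing the needles.* Let $v$ be critical of rank $p$ with $\|v\|=1$. We show that $\kappa_p\le J_2[v]$. Approximating $\eta$ in $L^2$ and correcting by (2.2), we may assume that $\eta$ is bounded. We may also assume that all $m_j>0$.

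Take $(t_{jk},u_{jk})$ from Definition 2.1, and denote the corresponding values of $w$ and $E$ by $w_{jk}$ and $E_{jk}$. Let $\alpha_k$ and $W_k$ be the two maxima in (2.4), and put $s=s_k:=(\sqrt{\alpha_kW_k}+1/k)/W_k$. For the empty chain take $s=1/k$. Then

$$(4.2)\qquad s\to0,\qquad E_{jk}/|w_{jk}|=o(s),\qquad s|w_{jk}|^{p-1}\to0 .$$

Let $h_{jk}:=sm_j/|w_{jk}|=O(s)$. If $t_j\in\{a,b\}$, then $|w_{jk}|\to\infty$, since otherwise a cluster point of $u_{jk}$ would violate (H4). For such $j$ we therefore have $h_{jk}=o(s)$.

Define intervals $\Delta_{jk}$ of length $h_{jk}$ as follows. If $t_j<b$, the left end is $t_{jk}+\sum h_{ik}$, with the sum over those $i<j$ for which $t_i=t_j$. If $t_j=b$, the right end is $t_{jk}-\sum_{i>j}h_{ik}$. For large $k$ these intervals lie in $[a,b]$, do not overlap, and follow one another in the order of $j$. The points of $\Delta_{jk}$ are within $O(s)$ of $t_{jk}$, and within $o(s)$ if $t_j\in\{a,b\}$.

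Use (3.4) and (4.2), and estimate $E$ by (3.5) when $a<t_j<b$. Uniformly in $t\in\Delta_{jk}$, we obtain

$$(4.3)\qquad\frac{w(t,u_{jk})}{|w_{jk}|}\to e_j,\qquad\frac{\omega(t,u_{jk})}{|w_{jk}|}\to\pi_j,\qquad\frac{E(t,u_{jk})}{|w_{jk}|}=o(s).$$

*Step 2: the upper bound.* For $|\theta|\le1$, use the control $u_{jk}$ on $\Delta_{jk}$ and the control $\bar u+s(\eta+\eta^\theta)$ elsewhere. Start from $\bar x(a)+s(\xi_a+\xi_a^\theta)$. Then $\int|w|=O(s)$. By (3.2) and Gronwall's inequality, the trajectory exists on $[a,b]$ and satisfies $\|y\|_1=O(s)$. It depends continuously on $\theta$. By (3.7) and (4.3), uniformly in $\theta$,

$$s^{-1}\varphi(x(a),x(b))=\nabla\varphi\,(\xi_a,\xi(b))+\theta+o(1).$$

Brouwer's theorem gives $\theta_k\to0$ for which the left side equals $\nabla\varphi\,(\xi_a,\xi(b))\in K$. The resulting process is feasible, and $L[x,u]=J[x,u]-J[\bar x,\bar u]$. Furthermore,

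$$\int_a^b|w|^pdt\le Cs^p+C\sum_js|w_{jk}|^{p-1}\to0,$$

so $\|y\|_p\to0$ by (3.7).

Again by (3.7) and (4.3), $y/s\to\xi$ boundedly and almost everywhere, the endpoint values of $y/s$ tend to $(\xi_a,\xi(b))$, and $\|y\|_1/s\to\|v\|=1$. After $\Delta_{jk}$ is rescaled to $[0,1]$, the restriction of $y/s$ converges uniformly to the affine parametrization of the $j$th jump. Hence

$$\int_{\Delta_{jk}}\big[E+\langle\omega,y\rangle\big]dt=s^2m_j\langle\pi_j,\hat\xi_j\rangle+o(s^2).$$

Outside the needles, $E=\frac12s^2\langle R\eta,\eta\rangle+o(s^2)$ and $\omega=sQ\eta+o(s)$ uniformly. Thus (3.9) gives $L[x,u]/s^2\to J_2[v]$, and so $\kappa_p\le J_2[v]$.

*Step 3: splitting a competitor.* For the opposite inequality we may assume $\kappa_p<\infty$. Take feasible processes $(x_k,u_k)$ realizing (1.4), and put $s:=\|y\|_1$ and $\zeta:=y/s$. Feasibility gives $\lambda_i\varphi_i(x(a),x(b))\le0$ for every $i$. By (3.8), $\kappa_p$ is finite and

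$$\int_a^bE\,dt=O(s^2),\qquad\lambda_i\varphi_i(x(a),x(b))=O(s^2).$$

In particular,

$$(4.4)\qquad\operatorname{dist}\big(\nabla\varphi\,(\zeta(a),\zeta(b)),K\big)\to0 .$$

Let $\beta:=s+\int|w|^pdt$, which tends to zero by (3.7). Split $[a,b]$ into the set $T_k$ where $|u-\bar u|\le\sqrt s$, the set $S_k$ where $(t,u(t))$ is remote and

$$(4.5)\qquad E/|w|\le s\beta^{-1/3},\qquad|w|^{p-1}\le\beta^{2/3}/s,$$

and the remainder $Z_k$. On $Z_k$, either the pair is not remote and (2.3) applies, or one of the inequalities (4.5) fails. Therefore

$$\int_{Z_k}|w|\le Cs^{-1/2}\int E+\frac{\beta^{1/3}}{s}\int E+s\beta^{-2/3}\int|w|^p=o(s).$$

By (3.1), also $\int_{Z_k}|\omega|=o(s)$.

Put $\eta_k:=(u-\bar u)/s$ on $T_k$ and $\eta_k:=0$ elsewhere. By (2.3) this sequence is bounded in $L^2$. Uniformly on $T_k$,

$$w=sB\eta_k+o(s|\eta_k|),\quad\omega=sQ\eta_k+o(s|\eta_k|),\quad E=\tfrac12s^2\langle R\eta_k,\eta_k\rangle+o(s^2|\eta_k|^2).$$

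On $S_k$ put $e:=w/|w|$, $\pi:=\omega/|w|$, and $d\mu_k:=|w|\,dt/s$. The measures $\mu_k$ have bounded mass, and the Lebesgue measure of $S_k$ is $O(s)$. The functions $\pi$ are uniformly bounded by (3.1), because $E/|w|\le s^{2/3}$ on $S_k$. Apply Lemma 3.2 and discard the nonnegative integral of $E$ outside $T_k$. This gives

$$(4.6)\qquad\zeta(t)=\zeta(a)+\int_a^t(A\zeta+B\eta_k)+\int_a^te\,d\mu_k+o(1)\quad\text{uniformly in }t,$$

$$(4.7)\qquad1=|\zeta(a)|+\int_a^b|A\zeta+B\eta_k|+\mu_k[a,b]+o(1),$$

$$(4.8)\qquad\kappa_p\ge I(\zeta(a),\zeta,\eta_k)+\int\langle\pi,\zeta\rangle\,d\mu_k+o(1).$$

*Step 4: reduction to finitely many jumps.* If $\mu_k=0$ along a subsequence, the argument below applies with the empty chain. Otherwise fix an integer $M$ and divide $[a,b]$ into $M$ disjoint intervals of equal $\mu_k$-measure.

The mean of an integrable vector function belongs to the convex hull of its values. By Carathéodory's theorem, on each interval we can therefore replace $\mu_k$ by $2n+1$ nonnegative atoms, located in that interval and in $S_k$, without changing the integrals of $1$, $e$, and $\pi$. List all $N=(2n+1)M$ atoms in chronological order. Denote their positions by $t_{jk}$ and their weights by $m_{jk}$, and put $z_{jk}:=z(t_{jk},u_k(t_{jk}))$.

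This replacement changes the primitives of $e\,d\mu_k$ and $\pi\,d\mu_k$ by at most $C/M$. Here and below $C$ is independent of $M$ and $k$. Define $\xi$ and $\hat\xi_j$ by (2.5) from the data $(\zeta(a),\eta_k,z_{jk},m_{jk})$. By (4.6) and Gronwall's inequality,

$$\sup_t|\xi(t)-\zeta(t)|+\max_j|\hat\xi_j-\zeta(t_{jk})|\le C/M+o(1).$$

Since $\|\zeta\|_1=1$, integration by parts gives

$$\Big|\int\langle\pi,\zeta\rangle\,d\mu_k-\sum_jm_{jk}\langle\pi(t_{jk}),\zeta(t_{jk})\rangle\Big|\le C/M .$$

By (4.4), (4.7), and (4.8), the quantities (2.6) computed from these data satisfy

$$(4.9)\qquad\max\Big\{J_2-\kappa_p,\ \ \big|\|v\|-1\big|,\ \ \operatorname{dist}\big(\nabla\varphi\,(\xi_a,\xi(b)),K\big)\Big\}\le C/M+o(1).$$

Keep $M$ fixed and pass to a subsequence along which $z_{jk}\to z_j$ and $m_{jk}\to m_j$. By (4.5) the product in (2.4) is at most $\beta^{1/3}$, so $(z_j)$ is a chain of rank $p$.

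Replace $(z_{jk},m_{jk})$ by $(z_j,m_j)$, retaining $\zeta(a)$ and $\eta_k$. The arcs $\xi^0$ are bounded and equicontinuous. By (2.5), the replacement changes $\xi$ by $o(1)$ in $L^2$, and it changes $\xi(b)$ and each $\hat\xi_j$ by $o(1)$. Thus (4.9) now holds for variations of rank $p$.

A correction (2.2) with $|\theta|\le C/M+o(1)$ makes these variations critical and preserves (4.9) with a larger $C$. Normalize them, let $k\to\infty$, and then let $M\to\infty$. The infimum in (4.1) is therefore at most $\kappa_p$. $\square$

**4.2. COROLLARY.** *Assume* (H1)–(H5).

(i) *If $(\bar x,\bar u)$ is an i.l.m. of rank $p$, then $J_2\ge0$ on all critical variations of rank $p$.*

(ii) *The estimate $J[x,u]\ge J[\bar x,\bar u]+c\|x-\bar x\|_1^2$ holds, for some $c>0$, for the feasible processes in some $W^{1,p}$-neighborhood of $\bar x$ if and only if $J_2[v]\ge c'\|v\|^2$ on those variations for some $c'>0$.*

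(iii) *There are no nonempty chains of rank $p$ if and only if, for some $c>0$,*

$$(4.10)\qquad E(t,u)\ge c|w(t,u)|^{2-p}\quad\text{for all remote }(t,u).$$

*In that case* (i) *and* (ii) *involve only the classical second variation.*

*Proof.* Assertions (i) and (ii) follow from (4.1). Condition (2.4) forces $E|w|^{p-2}\to0$ for each $j$, which is incompatible with (4.10). Conversely, suppose that $E|w|^{p-2}\to0$ along remote pairs. Then $E/|w|\to0$, so $z(t,u)$ is bounded by (3.1), and any cluster point is a chain of length one. $\square$

In particular, if the excess is bounded away from zero on remote pairs, then the classical accessory problem governs every rank $p\ge2$.

## 5. Dependence on the Rank

The examples in this section are scalar, with $g=u$, $U=\mathbf R$, $\varphi_0=0$, and $x(0)=x(T)=0$. We take $\bar x=\bar u=\psi=0$, and (H1)–(H5) are immediate in each case.

Suppose that all the jumps of a critical variation are upward. Then $\sum m_j=-\int\eta$, the positive part $\xi^+$ can decrease only between jumps, and the negative part $\xi^-$ can increase only between jumps. Hence

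$$(5.1)\qquad\|v\|\le2\|\eta\|_{L^1},\qquad\xi^+(t)\le\int_t^T|\eta|\,1_{\{\xi>0\}},\qquad\xi^-(t)\le\int_0^t|\eta|\,1_{\{\xi<0\}}.$$

**5.1. Example.** Consider the Morse potential in the functional

$$J[x]=\frac12\int_0^T\big[(1-e^{-\dot x})^2-x^2\big]dt .$$

Here $E=\frac12(1-e^{-u})^2$, $\omega=0$, and $J_2=\frac12\int(\eta^2-\xi^2)\,dt$. For $p\ge2$ there are no jumps, so $\kappa_p>0$ for $T<\pi$ and $\kappa_p<0$ for $T>\pi$.

For $p<2$, exactly the upward jumps are permitted. By (5.1) and Wirtinger's inequality for functions vanishing at one end, $\int\xi^2\le(2T/\pi)^2\int\eta^2$. Equality holds for a unit jump at $0$ followed by $\cos(\pi t/2T)$. Thus $\kappa_p>0$ for $T<\pi/2$ and $\kappa_p<0$ for $T>\pi/2$. The conjugate time is halved below rank two. For $\pi/2<T<\pi$, zero is an i.l.m. precisely of the ranks $p\ge2$.

We next show that tame data produce only finitely many such thresholds. We use the standard properties of globally subanalytic sets [6], including the uniform bound on the number of connected components in a family. We also use the following uniform asymptotics theorem [6, 12]: *if $h(\sigma,V)$ is globally subanalytic, then there is a finite set $\mathcal R\subset\mathbf Q$ such that, for each $\sigma$, either $h(\sigma,V)=0$ for all large $V$, or $h(\sigma,V)V^{-\rho}$ has a finite nonzero limit as $V\to\infty$ for some $\rho\in\mathcal R$.*

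**5.2. THEOREM.** *In addition to* (H1)–(H5), *let $U$ and the functions $w,\omega,E$ on $[a,b]\times U$ be globally subanalytic. Then there are rational numbers $1=p_0<\dots<p_m$ such that the class of chains of rank $p$, and hence $\kappa_p$, is constant on each $[p_i,p_{i+1})$, where $p_{m+1}:=\infty$.*

*If also $\kappa_p\ne0$ for all $p$, then the ranks for which $(\bar x,\bar u)$ is an i.l.m. form either the empty set or an interval $[p^*,\infty)$ with $p^*$ rational.*

The extra assumption holds, for example, if $U$ is semialgebraic and $f,g$ are analytic and semialgebraic. Indeed, $\bar x,\bar u,\psi$ are then analytic on $[a,b]$ by (H4) and the implicit function theorem.

*Proof.* Let $\mathcal T(z,\sigma,V,\varepsilon)$ be the set of those $t$ for which some remote pair $(t,u)$ satisfies

$$|z(t,u)-z|<\sigma,\qquad|w|\le V,\qquad E<\varepsilon|w| .$$

Given a list $z_1,\dots,z_N$, let $\varepsilon^*(\sigma,V)\in[0,\infty]$ be the infimum of the $\varepsilon>0$ for which there is a nondecreasing selection $t'_j\in\mathcal T(z_j,\sigma,V,\varepsilon)$. The list is a chain of rank $p$ if and only if

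$$(5.2)\qquad\liminf_{V\to\infty}V^{p-1}\varepsilon^*(\sigma,V)=0\quad\text{for every }\sigma>0.$$

Indeed, (5.2) gives (2.4) by a diagonal choice. For the converse take $V=\max_j|w_{jk}|$. If these numbers stay bounded, then $\varepsilon^*=0$ for all large $V$.

We need a description of $\varepsilon^*$ that is uniform in $N$. The sets $\mathcal T$ have a bounded number of boundary points. By the *type* of a tuple of such sets we mean the order relations among their boundary points, together with the record of which of these points and of the intervals between them belong to each set. The existence of a nondecreasing selection depends only on the type, and the type of a tuple is determined by the types of its pairs.

Pairs have finitely many types, each occurring on a globally subanalytic set of parameters. So the type of the pair $\mathcal T(z,\sigma,V,\varepsilon)$, $\mathcal T(z',\sigma,V,\varepsilon)$ fails to be locally constant at only a bounded number of values of $\varepsilon$. These are among the values of finitely many globally subanalytic functions $h_\iota(z,z',\sigma,V)$.

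It follows that $\varepsilon^*(\sigma,V)$ is $0$, $\infty$, or one of the numbers $h_\iota(z_i,z_j,\sigma,V)$. For a fixed list and fixed $\sigma$, each alternative holds on a finite union of intervals in $V$, so one of them holds for all large $V$. Apply the uniform asymptotics theorem to the $h_\iota$. For each $\sigma$, the set of $p\ge1$ satisfying the equality in (5.2) is $\emptyset$, $[1,\infty)$, or $[1,1-\rho)$, where $\rho$ belongs to a finite set of rationals independent of $\sigma$ and of the list. Intersecting over $\sigma$ proves the first assertion. The second follows because $\kappa_p$ is nondecreasing in $p$. $\square$

Every rational threshold $\gamma>1$ occurs. Take

$$f=\tfrac12u^2(1+u^2)^{-\gamma/2}-\tfrac12x^2,\qquad T<\pi.$$

For $p\ge\gamma$, condition (4.10) holds and $\kappa_p>0$. For $p<\gamma$, unit jumps up at $0$ and down at $T$ give $J_2=-T/2$.

Without tameness, monotonicity is the only restriction.

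**5.3. THEOREM.** *Let $\tau:[1,\infty)\to(0,\infty]$ be nondecreasing. There is a $C^\infty$ integrand $f(x,u)=f_0(u)-xh(u)$, equal to $u^2/2$ for $u\le1$, for which* (H1)–(H5) *hold, $E>0$ for $u\ne0$, and for all $p$ and $T$,*

$$\kappa_p>0\ \text{ if }\ T<\tau(p),\qquad\kappa_p<0\ \text{ if }\ T>\tau(p).$$

*In particular, each of the sets $\emptyset$, $[p^*,\infty)$, and $(p^*,\infty)$ with $p^*\ge1$ occurs as the set of ranks for which such an extremal is an i.l.m.*

*Proof.* The function $\varrho:=1/\tau$ is bounded and nonincreasing. Let $\Gamma\subset[1,\infty)$ be a countable dense set containing its discontinuities. Then

$$(5.3)\qquad\varrho(p)=\sup\{\varrho(\gamma)\mid\gamma\in\Gamma,\ \gamma\ge p\}.$$

Let the sequence $(\gamma_i)$ run through $\Gamma$, taking each value infinitely often. Choose disjoint intervals $[V_i,V_i+1]$ with $V_i\ge2^i$ and

$$(5.4)\qquad V_i^{\gamma_j-\gamma_i}\ge i\quad\text{whenever }j\le i\text{ and }\gamma_j>\gamma_i .$$

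Take smooth functions $0\le\chi_i\le1$ supported in these intervals and attaining the value $1$. Put

$$f_0(u):=\Big(1-\sum_i\chi_i(u)\Big)\frac{u^2}2+\sum_i\chi_i(u)\frac{u^{2-\gamma_i}}i,\qquad h(u):=\sum_i\chi_i(u)\varrho(\gamma_i)u .$$

Then $E=f_0$, $\omega=-h$, and $|h(u)|\le\varrho(1)|u|$, so the hypotheses hold. On the $i$th interval, $f_0(u)\ge u^{2-\gamma_i}/i$.

Suppose that $E|w|^{p-2}\to0$ along remote pairs. The controls must then lie in intervals with indices $i\to\infty$, and $u^{p-\gamma_i}/i\to0$. If $p\in\Gamma$, then (5.4) forces $\gamma_i\ge p$ eventually. If $p\notin\Gamma$, then $V_i\ge2^i$ gives $\liminf\gamma_i\ge p$, and $\varrho$ is continuous at $p$. In both cases, every entry of a chain of rank $p$ has $e_j=1$ and $-\varrho(p)\le\pi_j\le0$.

The number $m_j\hat\xi_j$ is the increment of $\frac12\xi^2$ across the $j$th jump. It does not exceed the increment of $\frac12(\xi^+)^2$, which is nonnegative. The latter increments sum to $-\int\xi^+\eta\,dt$, and this is at most $\frac12\|\eta\|_{L^1}^2$ by (5.1). Hence

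$$J_2[v]=\tfrac12\|\eta\|_{L^2}^2+\sum_j\pi_jm_j\hat\xi_j\ge\tfrac12\big(T^{-1}-\varrho(p)\big)\|\eta\|_{L^1}^2 .$$

Together with (5.1) and Theorem 4.1, this gives $\kappa_p>0$ for $T<\tau(p)$.

If $T>\tau(p)$, use (5.3) to find $\gamma\in\Gamma$ with $\gamma\ge p$ and $\varrho(\gamma)>1/T$. The points where $\chi_i=1$ and $\gamma_i=\gamma$ show that $(0,1,-\varrho(\gamma))$ is a chain of rank $p$. A unit jump followed by $\eta=-1/T$ gives $J_2=\frac12(T^{-1}-\varrho(\gamma))<0$.

For the last assertion, take $\tau=2T$ on the prescribed set and $\tau=T/2$ off it. $\square$

## 6. Degenerate Minima

Theorem 4.1 does not decide optimality when $\kappa_p=0$. In that situation the rank can also reflect higher-order terms of the cost.

**6.1. THEOREM.** *Assume* (H1)–(H5), *and let $\nu\ge2$ and $\gamma\ge1$. Suppose that $E\ge c|w|^{2-\gamma}$ on remote pairs. Suppose also that, for some $\varepsilon>0$,*

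$$(6.1)\qquad J[x,u]\ge J[\bar x,\bar u]+c\|x-\bar x\|_1^\nu$$

*for all feasible processes with $\max|x-\bar x|\le\varepsilon$ and $\|u-\bar u\|_{L^\infty}\le\varepsilon$. Then* (6.1) *holds, with a smaller $c$, for all feasible processes in a $W^{1,p}$-neighborhood of $\bar x$, where*

$$(6.2)\qquad p=1+(\nu-1)(\gamma-1).$$

*For every $\nu\ge2$ and $\gamma>1$, there is a problem satisfying these assumptions whose reference process is not an i.l.m. of any smaller rank.*

*Proof.* Decrease $\varepsilon$ so that the closed $\varepsilon$-balls about the points $\bar u(t)$ lie in $U$. Let $(x,u)$ be feasible, with finite cost and with $\|y\|_p$ small. Put

$$s:=\|y\|_1,\quad S:=\{t\mid|u-\bar u|>\varepsilon/2\},\quad\alpha:=\int_S|w|\,dt,\quad\beta:=\int_S|w|^pdt .$$

By (3.7), $\alpha\le Cs$ and $\beta$ is small. On $S$ we have $|w|\ge c$. By (2.3), the inequality $E\ge c|w|^{2-\gamma}$ holds on all of $S$, with a smaller $c$.

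Let $u^\theta:=\bar u+(u-\bar u)1_{[a,b]\setminus S}+\eta^\theta$, and let $x^\theta$ be its trajectory starting from $x(a)+\xi_a^\theta$. Gronwall's inequality gives $\|x^\theta-x\|_1\le C(\alpha+|\theta|)$.

As $s+|\theta|\to0$, the coefficients of the variational equation along $(x^\theta,u^\theta)$ tend to $A$ and $B$ in $L^1$. So, for small $s$, the derivative of $\theta\mapsto\varphi(x^\theta(a),x^\theta(b))$ is within $1/2$ of the identity on a fixed ball. The contraction principle yields $\theta$ with $|\theta|\le C\alpha$ and

$$\varphi(x^\theta(a),x^\theta(b))=\varphi(x(a),x(b)).$$

This process is feasible, and (6.1) applies to it. Since $\alpha^\nu\le Cs\alpha$, we obtain

$$(6.3)\qquad J[x^\theta,u^\theta]-J[\bar x,\bar u]\ge cs^\nu-Cs\alpha .$$

Now compare the two processes by means of (3.6). The endpoint terms differ by at most $Cs\alpha$. For bounded $u$, the gradient of $G$ in $(y,u)$ is $O(|y|+|u-\bar u|)$, so the integrals outside $S$ also differ by at most $Cs\alpha$. On $S$, (3.1) gives $G(t,y,u)\ge E/2-Cs|w|$, while $|G(t,x^\theta-\bar x,u^\theta)|\le Cs^2\le Cs|w|$. Thus

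$$(6.4)\qquad J[x,u]-J[x^\theta,u^\theta]\ge\tfrac12\int_SE\,dt-Cs\alpha .$$

By (6.2), $(2-\gamma)(1-1/\nu)+p/\nu=1$. The inequalities of Hölder and Young therefore give

$$Cs\alpha\le C'\Big(\int_SE\,dt\Big)^{1-1/\nu}(\beta s^\nu)^{1/\nu}\le\tfrac14\int_SE\,dt+C''\beta s^\nu .$$

Adding (6.3) and (6.4), we get $J[x,u]-J[\bar x,\bar u]\ge(c-2C''\beta)s^\nu$. This proves the first assertion.

For the second, choose a smooth $h$ with $h(u)=0$ for $u\le1$ and $h(u)=u$ for $u\ge2$. Consider, without endpoint constraints,

$$J[x]=|x(0)|^\nu+\int_0^1\Big[\frac{\dot x^2}{2(1+\dot x^2)^{\gamma/2}}-xh(\dot x)\Big]dt,\qquad\bar x=0 .$$

Hypotheses (H1)–(H5) and the bound on $E$ hold with $\psi=0$. For $|\dot x|\le1$ we have $J[x]\ge|x(0)|^\nu+c\|\dot x\|_{L^2}^2$, which gives (6.1).

For small $s>0$, start at $x(0)=s$, move with velocity $V=s^{-1/(\gamma-1)}$ until $x$ has increased by $4s^{\nu-1}$, and then stay at rest. This arc tends to zero uniformly, and

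$$J[x]\le s^\nu+4s^{\nu-1}\big(\tfrac12V^{1-\gamma}-s\big)=-s^\nu<0,\qquad\int_0^1|\dot x|^{p'}dt=4s^{\,\nu-1-(p'-1)/(\gamma-1)} .$$

The last quantity tends to zero for every $p'$ smaller than (6.2). $\square$
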